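# ORDER INTERVALS AND SHOOTING: A DICHOTOMY FOR NONLINEAR SYSTEMS WITH SYMMETRIC ZERO STRUCTURE

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider Lipschitz systems $f(x)=0$ of fixed dimension that satisfy Miranda's sign conditions on a box. For each $i\ne j$ it is prescribed whether $f_i$ is nondecreasing in $x_j$, nonincreasing in $x_j$, unrestricted, or independent of $x_j$. The independence relation is symmetric, and no diagonal monotonicity is assumed. All such patterns are classified. A residual $\varepsilon$ can be reached with a number of evaluations polynomial in $\log(1/\varepsilon)$ exactly when every connected block is either cooperative after changes of sign, or tridiagonal with prescribed signs on one off-diagonal. For every other pattern, even randomized algorithms need $\Omega(\varepsilon^{-c})$ evaluations, with an absolute constant $c>0$.

## 1. Introduction

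Let $f:X=[-1,1]^n\to R^n$ have Lipschitz constant 1 in the maximum norm, and let

$$x_if_i(x)\ge 0\quad\text{whenever } |x_i|=1. \tag{1}$$

By Miranda's theorem $f$ has a zero. We want a point with $\|f(x)\|\le\varepsilon$, using only values of $f$.

Li [1] showed that an isotone iteration map allows point evaluations to replace interval arithmetic; see also [2, Ch. 13]. With the identity as preconditioner, his hypothesis says here that $f_i$ is nonincreasing in $x_j$ for all $j\ne i$, and his endpoint test is (1). Algorithms for Tarski fixed points [5, 6] solve such systems, for fixed $n$, with polylogarithmically many evaluations. Without monotonicity a power of $1/\varepsilon$ is necessary [3]. This raises the question of which other monotonicity hypotheses could take the place of Li's.

Hollender, Lawrence and Segal-Halevi [4] settled the case $n=2$. For $n\ge3$ they showed that dropping two off-diagonal conditions can make the problem hard. They asked what happens if only one is dropped, and what happens if all are reversed.

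We answer the general question for symmetric zero structures without diagonal conditions (Theorem 5.1). Only two cases are easy: the order interval case, and tridiagonal systems that can be solved by shooting. In particular, if $n\ge3$ and no independence is prescribed, Li's hypothesis is the only easy one, up to changes of sign. Both questions of [4] therefore have negative answers when no diagonal condition is imposed. For $n\ge6$ the answers stay negative with all diagonal conditions.

Section 2 gives the algorithms. Section 3 gives reductions between patterns, including one that moves a negative cycle through the system. Section 4 constructs the hard systems, and Section 5 proves the classification.

We use the following notation. The norm is the maximum norm, and $[t]_R$ is the point of $[-R,R]$ nearest to $t$. A matrix is *dominant* if it is strictly diagonally dominant by rows with positive diagonal.

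A *pattern* $S$ has entries $s_{ij}\in\{+1,-1,*,0\}$ for $i\ne j$. They mean that $f_i$ is, respectively, nondecreasing, nonincreasing, unrestricted, or constant in $x_j$. We always assume that $s_{ij}=0$ if and only if $s_{ji}=0$. The pairs with nonzero entries are the edges of the *graph* of $S$. A *block* is the restriction of $S$ to a connected component.

Let $\mathcal F(S)$ be the class of maps as above with pattern $S$. Let $Q_S(\varepsilon)$ be the least worst-case number of evaluations with which a randomized algorithm solves each problem in $\mathcal F(S)$ with probability at least $2/3$. Constants may depend on $S$ unless they are called absolute.

*Switching* replaces $f(x)$ by $Jf(Jx)$, where $J=\operatorname{diag}(\pm1)$. It preserves (1). A connected pattern is called

* *cooperative* if some switching makes all its entries $0$ or $-1$;
* a *shooting pattern* if its graph is a path that can be numbered $1,\dots,n$ along the path so that no $s_{i,i+1}$ is $*$.

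Suppose $S$ has no $*$. A directed cycle $i_1,\dots,i_k,i_{k+1}=i_1$, with $k\ge2$, has the *sign* $\prod_l(-s_{i_li_{l+1}})$. In particular an edge has the sign $s_{ij}s_{ji}$. Switching preserves these signs. By switching along a spanning tree, one sees that a connected $S$ is cooperative exactly when it has no negative cycle.

## 2. Order Interval Method and Shooting Method

Let $\pi$ be the coordinatewise projection onto $X$, and put

$$\tilde f(x)=f(\pi x)+x-\pi x,\qquad x\in R^n .$$

**Lemma 2.1.** *If $f\in\mathcal F(S)$, then $\tilde f$ has pattern $S$, $\|\tilde f(x)-x\|\le3$, and $\|f(\pi x)\|\le\|\tilde f(x)\|$.*

*Proof.* The first claim is clear. By (1), each $f_i$ vanishes somewhere on every segment across $X$ in direction $i$. Hence $\|f\|\le2$, which gives the second claim. By (1) again, $f_i(\pi x)$ and $(x-\pi x)_i$ never have opposite signs. ∎

The first easy case is known.

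**Theorem 2.1** ([4, Theorem 1.6], after switching). *If $S$ is cooperative, then $O(\log^{\lceil (n+1)/2\rceil}(1/\varepsilon))$ evaluations suffice deterministically.*

The second is classical shooting with a regularization. The case $n=2$ is in [4]. For a shooting pattern and $\varepsilon\le1$, put $\eta=\varepsilon/10$ and

$$F_i(x)=\tilde f_i(x)+\eta s_{i,i+1}x_{i+1}\quad(i<n),\qquad F_n=\tilde f_n .$$

**Algorithm 2.1.** Given $\xi$, set $x_1=\xi$. For $i=1,\dots,n-1$, determine $x_{i+1}$ from $F_i(x)=0$ by bisection. Put $h(\xi)=F_n(x)$. Apply bisection to $h$ on $[-5,5]$.

**Theorem 2.2.** *For a shooting pattern, Algorithm 2.1 gives a residual at most $\varepsilon$ with $O(\log^2(1/\varepsilon))$ evaluations.*

*Proof.* The function $F_i$ is monotone in $x_{i+1}$ with slope at least $\eta$ in modulus. So $x(\xi)$ is well defined. Its size, its Lipschitz constant, and the amplification of errors in the recursion are all $O(\eta^{-n})$. Therefore $O(\log(1/\varepsilon))$ evaluations give a point $x$ with $\|F(x)-h(\xi)e_n\|\le\varepsilon/8$.

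Write $F(x)=(I+\eta N)x+b(x)$, where $N$ has the superdiagonal $s_{i,i+1}$ and $\|b\|\le3$. Inverting $I+\eta N$ gives $\xi=\pm\eta^{n-1}h(\xi)+\rho$, with a fixed sign and $|\rho|<4$. Hence $h(5)$ and $h(-5)$ have opposite signs.

Stop when the computed $|F_n(x)|$ is at most $3\varepsilon/8$. Otherwise the sign of $h(\xi)$ is known and $|h(\xi)|>\varepsilon/4$, so we stop within $O(\log(1/\varepsilon))$ steps. At that point $\|F(x)\|\le\varepsilon/2$. Thus $\|x\|\le4$ and $\|\tilde f(x)\|\le\varepsilon$, and we return $\pi x$. ∎

## 3. Reductions Between Patterns

Write $S'\preceq S$ if $Q_{S'}(\varepsilon)\le 3Q_S(a\varepsilon)$ for some $a>0$ and all small $\varepsilon$. We also use the symbol for a finite chain of such reductions.

Clearly $S'\preceq S$ if $S'$ is obtained by renumbering, switching, deleting edges, or replacing a $*$ by a sign. The same holds for deleting a vertex $k$, since one may take $f_k=x_k$.

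The next lemma changes a map far from its zeros so that (1) holds.

**Lemma 3.1.** *Let $A_0,\dots,A_m$ have positive determinants, with $A_m$ dominant. Suppose that each difference $A_l-A_{l-1}$ has the form $\theta e_ie_j^T$, where $i=j$ or $\operatorname{sign}\theta=s_{ij}$. For each $M$ there are a Lipschitz map $\Psi$ and a cube centred at $0$ with the following property.*

*If $F$ has pattern $S$ and $\|F(x)-A_0x\|\le M$ on $R^n$, then $F+\Psi$ has pattern $S$ and satisfies Miranda's conditions on the cube. Moreover, $\Psi(x)=0$ whenever $\|F(x)+\Psi(x)\|\le1$.*

*Proof.* For the first step put $F^1=F+\theta(x_j-[x_j]_R)e_i$. This map has pattern $S$, and

$$\|F^1(x)-(A_0+\lambda\theta e_ie_j^T)x\|\le M\quad\text{for some }\lambda=\lambda(x)\in[0,1].$$

The determinant is affine in $\lambda$, hence positive. So the inverses of these matrices have norm at most some $C$. Take $R=C(M+1)$. Then $\|F^1(x)\|\le1$ implies $\|x\|\le R$, and so $F^1(x)=F(x)$.

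Also $\|F^1(x)-A_1x\|\le M+|\theta|R$, so the step can be repeated. After $m$ steps, dominance gives Miranda's conditions on every sufficiently large cube. ∎

Rescaling the cube and the map to the class $\mathcal F(S)$ changes $\varepsilon$ by a constant factor only.

**Lemma 3.2.** *Let $S$ have no $*$, and let $u\ne v$ lie on a negative cycle. Let $S'$ result from negating rows $u$ and $v$ of $S$. Then $S'\preceq S$.*

*Proof.* Let $D$ be diagonal, with $-1$ at $u,v$ and $1$ elsewhere. If $f\in\mathcal F(S')$, then $D\tilde f$ has pattern $S$. Apply Lemma 3.1 with $A_0=D$.

First insert the entries $2s_{ij}$ along the cycle, one at a time. The determinant stays $1$ until the last insertion. It then becomes $1+2^k$, where $k\ge2$ is the length of the negative cycle. Next change the entry $(u,u)$ to $3$, which gives the determinant $2^k-3>0$. Finally change $(v,v)$ and then the other diagonal entries to $3$. The determinants remain positive and the last matrix is dominant. ∎

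We call this operation a *flip*. It changes the sign of exactly those edges that have one endpoint in $\{u,v\}$.

**Lemma 3.3.** *Let $S$ be connected, without $*$, and not cooperative. Any given edge can be made negative by flips.*

*Proof.* If all edges are positive, there is a negative cycle of length at least 3. Flipping two consecutive vertices on it produces a negative edge.

If $uv$ is negative and an adjacent edge $vw$ is positive, flipping $u,v$ makes $vw$ negative. Repeat this along a path to the given edge. ∎

**Lemma 3.4.** *Let $v$ have exactly two neighbours $u,w$, which are not adjacent, and let $s_{vu},s_{vw}=\pm1$. Form $S'$ by deleting $v$ and setting*

$$s'_{uw}=-s_{uv}s_{vw},\qquad s'_{wu}=-s_{wv}s_{vu},$$

*where $*$ times a sign is $*$. Then $S'\preceq S$.*

*Proof.* Given $f\in\mathcal F(S')$, put $g_v=2x_v+s_{vu}x_u+s_{vw}x_w$. Let $g_u$ be $f_u$ with the argument $x_w$ replaced by $[-s_{vw}(2x_v+s_{vu}x_u)]_1$. Define $g_w$ symmetrically, and keep the other components.

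Then $g/4\in\mathcal F(S)$, and one value of $g$ costs three values of $f$. If $\|g(x)\|\le\varepsilon$, the substituted arguments are within $\varepsilon$ of the true ones. Hence $\|f\|\le2\varepsilon$. ∎

## 4. Hard Systems

Call $S$ *hard* if $Q_S(\varepsilon)=\Omega(\varepsilon^{-c})$. The constant $c>0$ is the smallest of the exponents that Lemma 4.1 gives for the finitely many families below, so it is absolute. Hardness passes from $S'$ to $S$ when $S'\preceq S$.

Each construction carries a zero along a hidden random path. The use of such paths for lower bounds goes back to Aldous [8].

Let $L\ge100$ and $\delta=1/(100L)$. A *track* is a sequence $u_0=0,u_1,\dots,u_L$ with $|u_{j+1}-u_j|\in\{2,3\}$. The signs of the steps are prescribed, and they are positive unless we say otherwise. The number $j+\delta v$ has *offset* $v$ at $j$. The *window* $I_j$ consists of the numbers with offset in $[u_j-1,u_j+42]$ at $j$. It lies within $1/20$ of $j$. A point $x$ *meets* $I_j$ if $|x_i|\in I_j$ for some $i$.

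**Lemma 4.1.** *Let $n\le4$. Suppose that for every $L$ and every track $u$ there is a continuous map $F^u$ with pattern $S$. Let it satisfy Miranda's conditions on a cube $[-R,R]^n$, where $R=L^{O(1)}$ is an integer independent of $u$. Assume:*

(a) *$F^u$ is piecewise affine, and the pieces and their domains are described by rational numbers with numerators and denominators $L^{O(1)}$;*

(b) *for each $J\ge11$, a map determined by $u_0,\dots,u_{J+1}$ agrees with $F^u$ at all points that meet no $I_j$ with $j>J$;*

(c) *every zero of $F^u$ meets the interior of $I_L$.*

*Then $Q_S(\varepsilon)$ is bounded below by a positive power of $1/\varepsilon$ for small $\varepsilon$.*

*Proof.* The points of the cube that do not meet the interior of $I_L$ form a finite union of polytopes on which $F^u$ is affine and nonzero. On each polytope, the minimum of $\|F^u\|$ is the value of a linear program in at most five variables. By (a) and Cramer's rule, this value is at least $L^{-O(1)}$. After rescaling to $\mathcal F(S)$, every solution to a suitable accuracy $\varepsilon=L^{-O(1)}$ therefore meets $I_L$.

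Consider an algorithm with $q$ evaluations, and regard its output as point number $q+1$. Put $m=(400(q+1))^2$ and $L=(q+1)m$. Choose the step lengths independently and uniformly.

Simulate the algorithm, answering its $k$th query with the map in (b) for $J=km-1$. Given the algorithm's random choices, its $k$th point is determined by $u_0,\dots,u_{(k-1)m}$. Each coordinate of that point can meet a window for at most one index $j$. If $j\ge km$, then $u_j$ is conditionally a shifted binomial variable with at least $m$ trials. The probability of meeting $I_j$ is then at most $44/\sqrt m$.

The probability that this ever happens is at most $176(q+1)/\sqrt m<1/2$. If it never happens, the simulation agrees with the true run and the output misses $I_L$. Thus $q$ evaluations do not suffice for some $\varepsilon=(q+1)^{-O(1)}$. ∎

In the constructions below, (a) and (b) can be read off from the definitions. The work lies in (c).

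The first construction reduces to finding a crossing of two plane curves. That problem was studied in [9], and hardness results for it are in [10]. We include a short proof of the weak bound needed here.

**Lemma 4.2.** *The following patterns on paths are hard, whatever the signs of their other nonzero entries:*

(i) *$n=2$ and $s_{12}=s_{21}=*$;*

(ii) *$n=3$ and $s_{21}=s_{23}=*$;*

(iii) *$n=4$ and $s_{21}=s_{34}=*$.*

*Proof.* Fix a rational piecewise affine homeomorphism of $[0,1]\times[-2,2]$ that is the identity on the boundary and sends $(y,\pm1)$ to $(y,\mp1)$ for $1/3\le y\le2/3$. To obtain one, shrink the two segments, move them around each other, and expand them again. Repeat it periodically on $[0,L]\times[-2,2]$ and extend it by the identity. Call the resulting homeomorphism of the plane $\Phi$.

Let $\chi(y)$ be $1$ for $y\le L$, be $-1$ for $y\ge L+1/3$, and be affine between. Let $H$ map each $[j-1/3,j+1/3]$, $0\le j\le L$, increasingly and affinely onto $j+\delta[u_j,u_j+41]$. Extend $H$ affinely between these intervals and by translations outside them. Define curves $\alpha,\beta$ by

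$$\alpha(Hy)=(H\times\mathrm{id})\,\Phi(y,\chi(y)),\qquad \beta(Hy)=(H\times\mathrm{id})\,\Phi(y,-\chi(y)).$$

They meet only when both parameters equal $H(L+1/6)$, which is interior to $I_L$. For $y>0$ outside the windows, $\alpha(y)=(y,-1)$ and $\beta(y)=(y,1)$. To the left of $I_0$ these two values are interchanged. Inside $I_j$ the curves depend only on $u_{j-1},u_j,u_{j+1}$.

Subtract $y-[y]_{L+1}$ from $\alpha_2(y)$ and add it to $\beta_2(y)$. This creates no crossing. After a linear map of the plane, we may assume $\alpha(y)=yp+O(L)$ and $\beta(y)=yp'+O(L)$ for any prescribed independent rational vectors $p,p'$.

In case (i), take $p=(1,0)$, $p'=(0,-1)$ and $F=\alpha(x_1)-\beta(x_2)$.

In case (ii), switch so that $s_{12}=s_{32}=-1$. Take $p=(2,2)$, $p'=(2,-2)$ and

$$F_1=\alpha_1(x_1)-x_2,\qquad F_3=\beta_1(x_3)-x_2,\qquad F_2=\alpha_2(x_1)-\beta_2(x_3)-F_1-F_3 .$$

In case (iii), switch so that $s_{12}=s_{23}=s_{43}=-1$, and let $s=s_{32}$. Take $p=(2,4)$, $p'=(-4s,2)$ and

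$$F_1=\alpha_1(x_1)-x_2,\qquad F_2=\alpha_2(x_1)-x_3-2F_1,$$
$$F_4=\beta_2(x_4)-x_3,\qquad F_3=s\,(x_2-\beta_1(x_4))-2F_4 .$$

In each case a zero of $F$ gives a crossing, and $F=Ax+O(L)$ with $A$ dominant. Lemma 4.1 applies. ∎

**Lemma 4.3.** *The pattern on a triangle with $s_{i,i+1}=1$ and $s_{i,i+2}=-1$ (indices modulo 3) is hard.*

*Proof.* Put

$$F_i(x)=1+x_{i+1}-x_{i+2}-W_i(x_i),$$

where $W_i$ is defined as follows. For each $j\equiv i \pmod 3$ with $1\le j\le L$, it has a *spike* at $j$. The spike rises affinely from $0$ to $4$ on the *left wall*, which has offsets $[u_j,u_j+1]$. It stays at $4$, and it returns to $0$ on the *right wall*, which has offsets $[u_j+20,u_j+21]$.

For $j=1,2,3$ the left wall is omitted, and $W_j=4$ from $0$ up to the right wall. Put $W_i(y)=4-3y$ for $y\le0$, and $W_i(y)=-3(y-7(L+1))$ for $y\ge7(L+1)$. Elsewhere $W_i=0$. Then $F=Ax+O(L)$ with $A$ dominant.

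Let $F(x)=0$, and write $W_i$ for $W_i(x_i)$. Summing $F_i$, and summing $x_iF_i$, gives

$$\sum W_i=3,\qquad \sum x_i(1-W_i)=0 .$$

Each term of the last sum is at least $-3(L+1)$, and it is at least $x_i$ if $x_i\ge L+1$. Hence all $x_i\le6(L+1)$, and so $0\le W_i\le3$. Thus $W_i>0$ only if $x_i$ lies on a wall. There are three cases.

*One $W_i$ is positive.* Let the corresponding coordinate lie on a wall of spike $j$. The other two equations give $x_{j\pm1}=x_j\pm1$, so the three offsets agree. If the wall is the left one, then $W_{j-1}=4$. If it is the right one and $j<L$, then $W_{j+1}=4$. Hence $j=L$.

*Two are positive.* If $W_i=0$, then $x_{i+2}=x_{i+1}+1$. So walls of two consecutive spikes have a common offset, which is impossible.

*All three are positive.* Each $W_i=1+x_{i+1}-x_{i+2}$ is within $1/10$ of a multiple of $3$. So one of them is near $3$ and the other two are near $0$. Hence the coordinates lie on spikes $j-1,j,j+1$. Their offsets satisfy

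$$W_{j+1}=\delta(v_{j-1}-v_j)>0,\qquad W_{j-1}=\delta(v_j-v_{j+1})>0 .$$

On the left wall of spike $j$ we would have $v_j<v_{j+1}$. On its right wall we would have $v_j>v_{j-1}$. Both are impossible.

This proves (c). ∎

The next reduction adds a large multiple of the sum of the variables, as in Smale's construction of competitive systems [7].

**Lemma 4.4.** *For $\sigma=\pm1$, the pattern on a triangle with entries $\sigma$ in row 2 and entries $+1$ in rows 1 and 3 is hard.*

*Proof.* Let $g$ belong to the class of Lemma 4.2(i). Put $z=3(x_1+x_2+x_3)$ and

$$F=\bigl(z+\tilde g_1(x_1,x_2),\ \sigma z+\tilde g_2(x_1,x_2),\ z\bigr).$$

This map has the required pattern, and $\|\tilde g\|\le2\|F\|$. Its linear part has determinant $3$. Add $20$ to the first, second and third diagonal entries in turn. The determinant stays positive and the last matrix is dominant. Apply Lemma 3.1. ∎

A *claw* is a graph consisting of one centre and three leaves.

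**Lemma 4.5.** *A pattern without $*$ on a claw is hard if it has a negative edge.*

*Proof.* Up to switching, the pattern is determined by its edge signs. One flip turns $(-,+,+)$ into $(-,-,-)$. It remains to treat $(-,-,-)$, which we call Case I, and $(-,-,+)$, which we call Case II.

The centre variable is $t$. The leaf variables are $y_i$, with indices modulo 3. We construct a system equivalent to

$$\varphi_0(y_0)=\varphi_1(y_1)=\varphi_2(y_2)=t,\qquad G(y)=0. \tag{2}$$

*Step 1. The function $G$.* Put $p_i=y_i+y_{i+1}$ and

$$G(y)=\max_i\ \min(p_i+1,\ p_{i-1}-1).$$

This function is nondecreasing. Suppose $G(y)=0$. Then all three minima are nonpositive and one is zero. Hence either all $|p_i|\le1$, or for some $i$ one of the following holds:

$$p_i=-1,\ p_{i-1}\ge1,\ p_{i+1}\le1;\qquad\qquad p_i=1,\ p_{i-1}\le-1,\ p_{i+1}\ge-1 .$$

For integers $j$ write $r_j=(-1)^jy_j$, so that $r_{j+3}=-r_j$. It follows that either $\|y\|\le3/2$, or for some $j$, with $r=r_j$,

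$$r_{j+1}=r+1,\qquad r_{j-1}\le r-1,\qquad r_{j+2}\le r+2. \tag{3}$$

The two inequalities imply $r\ge-1/2$.

*Step 2. The functions $\varphi_i$.* We specify $g_j(r)=\varphi_j((-1)^jr)$ for $r\ge0$. This function depends on $j$ modulo 6. We use signs $\tau_j$ of period 6 and constants $\kappa_j$ of period 3:

* Case I: $\tau_j=(-1)^j$ and $(\kappa_0,\kappa_1,\kappa_2)=(1,-1,0)$. All steps of the track are positive.
* Case II: $(\tau_0,\dots,\tau_5)=(+,-,-,-,+,+)$ and $(\kappa_0,\kappa_1,\kappa_2)=(0,1,-1)$. The step $u_{j+1}-u_j$ is negative exactly when $3\mid j$.

For each $6\le j\le L$, the function $g_j$ has a spike at $j$. Before its first spike $g_j=\kappa_j$. Between and after its spikes $g_j(r)=\tau_jr$.

Spike $j$ has three walls $A_j,B_j,C_j$. These are the unit intervals of offsets starting at $u_j$, $u_j+20$ and $u_j+40$. On the walls $g_j$ is affine, and between them it is constant:

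* on $A_j$ it moves to $-\tau_j(j+3)$;
* on $B_j$ it moves to $\tau_j(j+5.5)$;
* on $C_j$ it returns to $\tau_jr$.

For $6\le j\le10$ we omit $A_j$, so that $g_j=\kappa_j$ until $B_j$.

Among spikes whose indices differ by at most 3, all $A$-walls precede all $B$-walls in offset, and all $B$-walls precede all $C$-walls. Walls with the same letter on consecutive spikes are disjoint and ordered as the $u_j$ are.

*Step 3. The system.* Put $M=L+7$ and $\omega_i=(-1)^i\tau_i$. On $[-2M,2M]^4$ define

$$F_i=\omega_i(\varphi_i(y_i)-t),\qquad F_{\rm centre}=[G(y)]_1+t-[t]_M .$$

Miranda's conditions hold, and the edge to leaf $i$ has sign $-\omega_i$. Here $\omega=(1,1,1)$ in Case I and $\omega=(1,1,-1)$ in Case II, as required.

If $|t|>M$, the leaf equations give $y=t\omega$. Then $G(y)$ equals $2t-1$ in Case I and $\operatorname{sign}t$ in Case II, so $F_{\rm centre}\ne0$. Thus every zero of $F$ solves (2).

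*Step 4. The range of the third leaf.* The $\varphi_i$ are distinct constants on $[-5,5]$. So a solution of (2) satisfies (3) with $r>4$, and

$$t=g_j(r)=g_{j+1}(r+1),\qquad t\in T:=g_{j-1}([0,r-1])\cup g_{j+2}([0,r+2]). \tag{4}$$

Away from spikes, $g_j(r)\ne g_{j+1}(r+1)$. We may therefore choose $j$ in its class modulo 6 so that $r=j+\delta v$, where $5\le j\le L$ and $v$ is an offset within spike $j$ or spike $j+1$. If $j=L$, then (c) holds. We show that $j<L$ is impossible.

Put $\theta=\tau_{j-1}=-\tau_{j+2}$. The spikes that contribute to $T$ have the following extreme values:

* spike $j+2$ has $\theta(j+5)$, followed by $-\theta(j+7.5)$;
* spike $j-1$ has $-\theta(j+2)$, followed by $\theta(j+4.5)$;
* the earlier spikes $j-4,j-7,\dots$ reach at most $j-1$ in direction $\theta$ and at most $j+1.5$ in direction $-\theta$.

Including the values between spikes, every $t\in T$ satisfies

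$$\begin{aligned}
\theta t&\le j+5 &&\text{always},\\
\theta t&\le j-0.9&&\text{if $v$ precedes $A_{j+2}$ and $B_{j-1}$},\\
-\theta t&\le j+2.1&&\text{if $v$ precedes $B_{j+2}$}.
\end{aligned}\tag{5}$$

These bounds remain valid when a spike or a wall is absent.

*Step 5. The crossings.* Let $12\le j<L$. As $v$ increases, the walls of spikes $j$ and $j+1$ are passed one at a time. Following the two functions through these six walls shows that $g_j(r)=g_{j+1}(r+1)$ exactly twice. Table 1 gives the wall and the common value, the latter to within $1/20$.

**Table 1**

| Case | First crossing | Second crossing |
|---|---|---|
| I | on $A_j$, value $\theta(j+1)$ | on $B_j$, value $-\theta(j+4)$ |
| II, $j\equiv1 \pmod 3$ | on $A_{j+1}$, value $\theta(j+3)$ | on $B_{j+1}$, value $-\theta(j+5.5)$ |
| II, $j\equiv2 \pmod 3$ | on $A_{j+1}$, value $-\theta(j+3)$ | on $B_{j+1}$, value $\theta(j+5.5)$ |
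| II, $j\equiv0 \pmod 3$ | on $A_{j+1}$, value $\theta j$ | on $B_{j+1}$, value $-\theta(j+3)$ |

Every entry contradicts (5). For the first row use $u_j<u_{j+2}$. For the second and fourth rows use $u_{j+1}<u_{j+2}$. For the third row use that $A_{j+1}$ precedes $B_{j+2}$, together with the first line of (5).

It remains to follow the pairs with $5\le j\le11$, which involve the constants $\kappa_j$.

In Case I there is no crossing for $j=5,6,7$. For $j=8$ the only crossing is on $B_8$, at value $1$, while $T\subset(-\infty,-1]$. For $j=9$ the only crossing is on $B_9$, at value $-1$, while $T\subset[0,\infty)$. For $j=10$ only the second crossing of Table 1 occurs, and for $j=11$ both occur.

In Case II there is no crossing for $j=5,9$. For $j=6$ the only crossing is on $B_7$, at value $0$, while $T=\{-1\}$. For $j=7$ there is a crossing on $B_7$, at value $-1$, while $T=\{0\}$. Apart from this one, only the second crossing of Table 1 occurs for $j=7,8,10$, and both occur for $j=11$.

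So (4) fails for every $j<L$, and Lemma 4.1 applies. ∎

## 5. The Classification

**Theorem 5.1.** *There is an absolute constant $c>0$ with the following property. Let $S$ be a fixed pattern with symmetric zero structure and no diagonal conditions.*

(i) *If every block of $S$ is cooperative or a shooting pattern, then a deterministic algorithm finds a point with $\|f(x)\|\le\varepsilon$, for every $f\in\mathcal F(S)$, with $(\log(1/\varepsilon))^{O(1)}$ evaluations.*

(ii) *Otherwise $Q_S(\varepsilon)=\Omega(\varepsilon^{-c})$.*

*Proof.* Different blocks are independent systems, so (i) follows from Theorems 2.1 and 2.2. For (ii) we may assume that $S$ is connected and is of neither easy type.

Suppose first that the graph is a path. Then $s_{i,i+1}=s_{j+1,j}=*$ for some $i,j$. Keep the shortest subpath containing these two edges, and give signs to all other $*$ entries.

* If $i\le j$, eliminate the interior vertices by Lemma 3.4. This gives Lemma 4.2(i).
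* If $i=j+1$, we have Lemma 4.2(ii).
* If $i>j+1$, eliminate the vertices strictly between $j+1$ and $i$. This gives Lemma 4.2(iii).

Now suppose that the graph is not a path. If there are $*$ entries, give them signs so that some edge is negative. The pattern is still not cooperative.

If some vertex has degree at least 3, make an edge at that vertex negative by Lemma 3.3. Keep a claw containing this edge and apply Lemma 4.5.

Otherwise the graph is a cycle. Make an edge negative by Lemma 3.3. By Lemma 3.4, reduce the cycle to a triangle that retains this edge. Up to switching, a triangle is determined by its three edge signs and the sign of one directed 3-cycle. The product of the signs of its two directed 3-cycles equals the product of its edge signs.

* If this product is negative, at most one flip makes all edges negative. The two 3-cycles have opposite signs, so after renumbering and switching we have Lemma 4.3.
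* If the product is positive, the edge signs are $(-,-,+)$. If both 3-cycles are positive, we have Lemma 4.4 with $\sigma=-1$. If both are negative, flip the endpoints of the positive edge, using a 3-cycle. This gives Lemma 4.4 with $\sigma=1$.

In every case $S$ is hard. ∎

**Corollary 5.1.** *Let $n\ge3$. Among the $3^{n^2-n}$ patterns without zero entries, exactly the $2^{n-1}$ switchings of the pattern $s_{ij}\equiv-1$ can be solved with polylogarithmically many evaluations. All others are hard. In particular, the pattern $s_{ij}\equiv+1$ is hard, and so is every such pattern with a $*$.*

The last sentence answers Open Question 1 of [4]. It also answers Open Question 2 of [4] in the case of no diagonal conditions.

**Remark 5.1.** Let $n\ge6$. The pattern $s_{ij}\equiv+1$, and the pattern with one $*$ and all other entries $-1$, remain hard if every $f_i$ is also nondecreasing in $x_i$.

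To see this, take a hard triangle in the pattern and a map $f$ in its class. Introduce three further variables $x_i'$, and use the components

$$f_i(x)+x_i-x_i',\qquad x_i'-x_i\qquad(i=1,2,3).$$

Each is nondecreasing in its own variable, (1) holds, and a residual $\varepsilon$ gives $\|f(x)\|\le2\varepsilon$. The new off-diagonal entries are $-1$, or $+1$ after switching the $x'_i$. For any remaining variable use the component $x_k$.

**Remark 5.2.** We have not optimized $c$. Patterns with unsymmetric zero structure, and general patterns with diagonal conditions, are not classified here.

**Example.** Consider a three-point difference system

$$f_i(x_{i-1},x_i,x_{i+1})=0,\qquad i=1,\dots,n,\quad n\ge3,$$

which satisfies (1), with $x_0$ and $x_{n+1}$ given. Let each $f_i$ be monotone in each of its two neighbours, in prescribed directions. Whatever these directions are, $O(\log^2(1/\varepsilon))$ evaluations suffice.

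Now impose periodic conditions instead, or join three such chains at one node with monotone couplings. The problem becomes hard unless a change of signs makes the system cooperative, which is the case in which the order interval test of [1] applies with the identity as preconditioner.

## References

[1] Li Qing-yang, Order interval test and iterative method for nonlinear systems, *J. Comput. Math.*, **2** (1984).

[2] J. Ortega, W. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, New York, 1970.

[3] M. Hirsch, C. Papadimitriou, S. Vavasis, Exponential lower bounds for finding Brouwer fixed points, *J. Complexity*, **5** (1989), 379–416.

[4] A. Hollender, C. Lawrence, E. Segal-Halevi, Computing approximate roots of monotone functions, arXiv:2310.07333.

[5] C. Dang, Q. Qi, Y. Ye, Computational models and complexities of Tarski's fixed points, working paper, Stanford University, 2011.

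[6] X. Chen, R. Gao, Y. Li, M. Yannakakis, Tarski fixed points in quasipolynomial time, arXiv:2612.38252.

[7] S. Smale, On the differential equations of species in competition, *J. Math. Biol.*, **3** (1976), 5–7.

[8] D. Aldous, Minimization algorithms and random walk on the $d$-cube, *Ann. Probab.*, **11** (1983), 403–413.

[9] A. Adler, C. Daskalakis, E. Demaine, The complexity of Hex and the Jordan curve theorem, *Proc. ICALP*, 2016.

[10] A. Hollender, G. Maystre, K. Risse, On cutting cakes and crossing curves, arXiv:2606.13980.
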